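\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\Hon}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\BS}{B_{\Sys}}
\newcommand{\Indx}{\mathsf{Indx}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\Kup}{K^{\uparrow}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\goto}[1]{\xrightarrow{#1}}
\newcommand{\act}[1]{\mathsf{#1}}

\title{Supervisory Control for Supremal Behavior Composition\\ in Nondeterministic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

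\begin{document}
\maketitle

\begin{abstract}
Felli, Yadav and Sardina reduced behavior composition to supervisory control. When all available behaviors are deterministic, they also obtained the supremal realizable fragment of a target from a supervisor. We remove the determinism assumption and determine the cost of doing so. For a deterministic target and fully observable, possibly nondeterministic behaviors, we give one plant that captures exact composition, supremal fragments, and fragments that must keep designated actions and remain able to finish. With $k$ target states and $N$ joint states of the behaviors, the resulting fragment has at most $k(2^N-1)$ states. This is the exact worst case, for every $k$ and all behavior sizes of at least two, even if the system has a single binary nondeterministic choice and linearly many actions in the number of behaviors. The lower bound applies to every finite automaton with the same request sequences. We also prove that deciding whether a given realizable fragment is supremal is 2EXPTIME-complete.
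\end{abstract}

\section{Introduction}

This paper extends the correspondence between behavior composition and supervisory control, established by Felli, Yadav and Sardina~\cite{FYS}, to the best possible realization of a target in a nondeterministic system. It also shows that the size of the resulting solution cannot be improved.

In behavior composition~\cite{DS,DPS}, a user requests actions according to a \emph{target} behavior. A controller must pass each request to one of $n$ \emph{available} behaviors, whose outcomes it observes but cannot choose. When no controller serves all requests, one looks for the \emph{supremal realizable target fragment} (SRTF), that is, the largest part of the target, in the simulation order, that can be served~\cite{YS,YFDS}.

In supervisory control of discrete event systems (DES), a supervisor disables controllable events of a \emph{plant} so that the remaining event sequences meet a specification~\cite{WR}. The main result of~\cite{FYS} is a plant whose maximally permissive nonblocking supervisor describes the exact compositions of a target. A second plant in that paper yields the SRTF, but only if all available behaviors are deterministic. Both plants are singly exponential in $n$.

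Outside supervisory control, Yadav, Felli, De Giacomo and Sardina~\cite{YFDS} compute SRTFs for nondeterministic systems by a construction over sets of system states, which is doubly exponential in $n$. We know of no earlier matching lower bound. The question is thus whether a singly exponential plant could do for nondeterministic systems what the second plant of~\cite{FYS} does for deterministic ones. We show that none can.

Throughout, the target is deterministic and has $k$ states, the controller observes the whole system, and $N$ is the product of the numbers of states of the available behaviors. Our contributions are the following.
\begin{itemize}
\item A sound and complete reduction to nonblocking supervisory control for arbitrary systems (Theorems~\ref{th:sound} and~\ref{th:complete}). The target may have \emph{required} actions, which no fragment may withdraw, and \emph{final} states, which must remain reachable. Exact composition and SRTFs are special cases. The supremal fragment obtained has at most $k(2^N-1)$ states.

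\item A lower bound of exactly $k(2^N-1)$ states for SRTFs, for all $k$ and all behavior sizes of at least two (Theorem~\ref{th:size}). It uses $3n+4$ actions and a single binary nondeterministic choice, and it holds for every finite automaton with the same request sequences. Deleting one transition from the system lowers the size to at most $kN$. With three actions the size is still doubly exponential in $n$ (Corollary~\ref{cor:three}).

\item The complexity of the associated decision problems (Theorem~\ref{th:complexity}). Checking that a realizable fragment is supremal is 2EXPTIME-complete. So is the existence of a fragment that respects required actions and final states; with final states alone, existence is EXPSPACE-complete. A single nondeterministic choice suffices for hardness.
\end{itemize}

The use of sets of system states comes from~\cite{YFDS}, and the use of behavior indexes as controllable events comes from~\cite{FYS}. The main new work lies in the lower bounds. Their difficulty is that behaviors never synchronize: each request moves one behavior, whose transition cannot depend on the others.

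\section{Preliminaries}

We fix notation for the two synthesis tasks and prove the standard facts that we need.

\subsection{Behavior Composition and Target Fragments}

A \emph{behavior} $\B=\tup{B,A,b_0,\delta}$ is a finite transition system over actions $A$ with initial state $b_0$. We write $\delta(b,a)$ for the set of $a$-successors of $b$, and call $\B$ \emph{deterministic} if all these sets have at most one element. As in~\cite{FYS}, states without successors are allowed. A \emph{trace} is a finite path from $b_0$, and $L(\B)$ is the set of action words of traces. We write $\B\preceq\B'$ if $\B'$ \emph{simulates} $\B$: some relation contains the pair of initial states and, for each of its pairs $(b,c)$ and each $b\goto{a}b'$, contains a pair $(b',c')$ with $c\goto{a}c'$. For deterministic $\B'$ this is equivalent to $L(\B)\subseteq L(\B')$.

A \emph{system} $\Sys=\tup{\B_1,\dots,\B_n}$ has states $\BS=B_1\times\dots\times B_n$, and its initial state $s_0$ is the tuple of initial states. Put $N=|\BS|$ and $\Indx=\{1,\dots,n\}$. The $j$-th component of $s$ is $s(j)$, and $s[j\gets b]$ results from replacing it by $b$. Delegating $a$ to $\B_j$ has the outcomes
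\[
\delta_\Sys(s,a,j)=\{s[j\gets b]\mid b\in\delta_j(s(j),a)\}.
\]
The system has a \emph{single nondeterministic choice} if one set $\delta_j(b,a)$ has two elements and all others have at most one.

Index $j$ \emph{serves $a$ from $s$ into $X$} if $\emptyset\neq\delta_\Sys(s,a,j)\subseteq X$. Let $\pre_a(X)$ be the set of states from which some index serves $a$ into $X$. We extend this monotone operator to words by $\pre_\epsilon(X)=X$ and $\pre_{uv}(X)=\pre_u(\pre_v(X))$.

Let $\F$ be a possibly nondeterministic behavior with initial state $q_0$. Following~\cite{YS}, its user requests transitions. A \emph{controller} $P$ maps a system history
\[
h=s_0\goto{a_1,j_1}s_1\cdots\goto{a_\ell,j_\ell}s_\ell,\qquad s_i\in\delta_\Sys(s_{i-1},a_i,j_i),
\]
and a transition of $\F$ to an index. For a trace $\tau=\theta_1\cdots\theta_\ell$ of $\F$, the history $h$ is \emph{$(P,\tau)$-induced} if each $a_i$ is the action of $\theta_i$, and $j_i$ is the value of $P$ on the prefix of length $i-1$ and $\theta_i$. The controller is a \emph{composition} of $\F$ if $\delta_\Sys(\last(h),a,P(h,\theta))\neq\emptyset$ whenever $h$ is $(P,\tau)$-induced and a transition $\theta$ with action $a$ extends $\tau$.

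An \emph{ND-simulation} of $\F$ assigns a set $R(q)\subseteq\BS$ to each state $q$, so that $R(q)\subseteq\pre_a(R(q'))$ for every $q\goto{a}q'$. These assignments are closed under union, and $W$ denotes the greatest one. The next lemma is the usual characterization of compositions (cf.~\cite{DPS}).

\begin{lemma}\label{lem:nd}
\begin{enumerate}
\item[(a)] Let $R$ be an ND-simulation with $s_0\in R(q_0)$. Suppose that $P$ answers each request $q\goto{a}q'$, at each history ending in some $s\in R(q)$, by an index serving $a$ from $s$ into $R(q')$. Then $P$ is a composition. Such a $P$ exists.
\item[(b)] If $P$ is a composition, then $s_0\in W(q_0)$. If $h$ is $(P,\tau)$-induced and $\theta=(q,a,q')$ extends $\tau$, then $P(h,\theta)$ serves $a$ from $\last(h)$ into $W(q')$.
\item[(c)] If $\F\preceq\F'$ and $\F'$ has a composition, then so does $\F$.
\item[(d)] If $w$ labels a path from $q$, then $W(q)\subseteq\pre_w(\BS)$. If $s_0\in\pre_w(\BS)$, then the behavior consisting of one path labeled $w$ has a composition.
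\end{enumerate}
\end{lemma}

\begin{proof}
For (a), induction shows $\last(h)\in R(\last(\tau))$ for all $(P,\tau)$-induced $h$. For (b), assign to $q$ the last states of all histories induced by $P$ and a trace ending in $q$. This is an ND-simulation, with $P$ supplying the indexes, so it is contained in $W$. For (c), assign to $q$ the union of the sets $W(q')$ over the states $q'$ of $\F'$ that simulate $q$, and apply (b) and (a). The first part of (d) follows by induction on $|w|$. For the second, assign $\pre_v(\BS)$ to the state from which the suffix $v$ remains.
\end{proof}

A \emph{target} is a deterministic behavior $\T=\tup{T,A,t_0,\delta_T}$ together with a set $A_r\subseteq A$ of required actions and a set $T_f\subseteq T$ of final states. It is \emph{plain} if $A_r=\emptyset$ and $T_f=T$.

\begin{definition}\label{def:adm}
A behavior $\F\preceq\T$ is an \emph{admissible fragment} of $\T$ in $\Sys$ if it has a composition and every trace $\tau$ of $\F$, with word $w$, satisfies:
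\begin{itemize}
\item[(R)] if $a\in A_r$ and $wa\in L(\T)$, then some $a$-transition of $\F$ extends $\tau$;
\item[(F)] $\tau$ is a prefix of a trace whose word leads $\T$ into $T_f$.
\end{itemize}
It is \emph{supremal} if it simulates every admissible fragment.
\end{definition}

For plain targets, (R) and (F) are vacuous. Admissible fragments are then the \emph{realizable target fragments} (RTFs) of~\cite{YFDS,FYS}, and supremal ones are the SRTFs. By Lemma~\ref{lem:nd}(d), every SRTF has the language
\begin{equation}\label{eq:lang}
L_{\Sys,\T}=\{w\in L(\T)\mid s_0\in\pre_w(\BS)\}.
\end{equation}

\subsection{Supervisory Control}

A \emph{generator} $\G=\tup{\Sigma,G,g_0,\gamma,G_m}$ is a finite automaton with a partial transition function $\gamma$ and marked states $G_m$. It has generated language $L(\G)$ and marked language $L_m(\G)$. The events in $\Sigma_u\subseteq\Sigma$ are uncontrollable. After each word, a \emph{supervisor} $V$ enables a set of events that contains $\Sigma_u$. The words of $L(\G)$ that it permits form $L(V/\G)$, and $L_m(V/\G)=L(V/\G)\cap L_m(\G)$. It is \emph{nonblocking} if $L(V/\G)=\overline{L_m(V/\G)}$, where the bar denotes prefix closure.

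A language $K$ is \emph{controllable} if $\overline K\Sigma_u\cap L(\G)\subseteq\overline K$. As in~\cite{FYS}, our specification is always $L_m(\G)$, and $\Kup$ denotes its largest controllable sublanguage~\cite{WR}. We use its description in terms of states. Call $Z\subseteq G$ \emph{stable} if
\begin{itemize}
\item[(S1)] no uncontrollable transition leaves $Z$, and
\item[(S2)] from every state of $Z$, some path inside $Z$ reaches a marked state.
\end{itemize}
Stable sets are closed under union. The greatest one, $Z^*$, is found in polynomial time by repeatedly deleting states that violate (S1) or (S2).

\begin{lemma}\label{lem:sct}
$\overline{\Kup}$ consists of the words whose runs stay in $Z^*$. A nonblocking supervisor exists iff $\Kup\neq\emptyset$, iff $g_0\in Z^*$. In that case there is one with $L_m(V/\G)=\Kup$.
\end{lemma}

\begin{proof}
If $K\subseteq L_m(\G)$ is controllable, the states reached by words of $\overline K$ form a stable set. Conversely, let $K$ consist of the marked words whose runs stay in $Z^*$. By (S2), $\overline K$ consists of all words whose runs stay in $Z^*$, and by (S1), $K$ is controllable. Hence $K=\Kup$. If $g_0\in Z^*$, disabling the controllable transitions that leave $Z^*$ gives the desired supervisor. Finally, $L_m(V/\G)$ is nonempty and controllable for every nonblocking $V$.
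\end{proof}

\section{DES-based Composition of Target Fragments}\label{sec:plant}

A fragment must announce its options without knowing how the available behaviors have evolved. The controller does know this, and may delegate accordingly. Our plant reflects both facts. It stores a \emph{belief}, a nonempty set of system states, and after each request it asks for one delegation per state of the belief. Fix the lexicographic order on $\BS$.

\begin{definition}
The \emph{belief plant} $\G_{\Sys,\T}$ has events $\Sigma=A\cup\Indx$, with $\Sigma_u=A_r$, and is given as follows.
\begin{itemize}
\item Its states are the \emph{idle} states $\tup{t,X}$ and the \emph{pending} states $\tup{t,a,X,Y}$, where $t\in T$, $a\in A$, $X$ is a belief and $Y\subseteq\BS$.
\item The initial state is $\tup{t_0,\{s_0\}}$. The marked states are the idle states with $t\in T_f$.
\item If $t\goto{a}t'$ in $\T$, event $a$ leads from $\tup{t,X}$ to $\tup{t',a,X,\emptyset}$.
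\item At $\tup{t,a,X,Y}$, let $s=\min X$. Event $j\in\Indx$ is possible iff $\delta_\Sys(s,a,j)\neq\emptyset$. With $Y'=Y\cup\delta_\Sys(s,a,j)$, it leads to $\tup{t,Y'}$ if $X=\{s\}$, and to $\tup{t,a,X\setminus\{s\},Y'}$ otherwise.
\end{itemize}
\end{definition}

A path from an idle state $\tup{t,X}$ to the next idle state is called a \emph{round}. It is specified by an action $a$ with $t\goto{a}t'$ and a function $f:X\to\Indx$ such that all sets $\delta_\Sys(s,a,f(s))$ are nonempty. The round $(a,f)$ ends in
\[
\Big\langle t',\ \bigcup_{s\in X}\delta_\Sys(s,a,f(s))\Big\rangle .
\]

\begin{example}
Let the only available behavior be a truck that, on $\act{go}$, arrives either intact or damaged. It can be inspected in both states but loaded only when intact. The target requests $\act{go}$ and then $\act{load}$ or $\act{inspect}$, and all its states are final. After the first round the belief contains both outcomes. Event $\act{load}$ now starts a round that cannot be finished, so a nonblocking supervisor disables it. If $\act{load}$ is required, the supervisor must disable $\act{go}$ instead. A supervisor that saw the actual outcome would sometimes enable $\act{load}$, but no fragment can promise that action.
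\end{example}

Suppose that $\Kup\neq\emptyset$ in $\G_{\Sys,\T}$. The \emph{extracted fragment} $\T^*$ has as states the idle states reachable from $g_0$ inside $Z^*$. It has a transition $g\goto{a}g'$ if some round $(a,f)$ leads from $g$ to $g'$ inside $Z^*$; we say that the round \emph{witnesses} this transition.

To relate supervisors to controllers, call a history $s_0\goto{a_1,j_1}\cdots\goto{a_\ell,j_\ell}s_\ell$ \emph{covered} if some word of $\overline{\Kup}$ consists of rounds $(a_1,f_1),\dots,(a_\ell,f_\ell)$ with $f_i(s_{i-1})=j_i$ for all $i$.

\begin{theorem}[Soundness]\label{th:sound}
If $\G_{\Sys,\T}$ has a nonblocking supervisor, then $\T^*$ is an admissible fragment with at most $|T|(2^N-1)$ states. Every covered history is induced by a composition of $\T^*$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sct}, $\T^*$ is defined. The bound is the number of idle states. The first component of a state of $\T^*$ follows the run of $\T$, so $\T^*\preceq\T$.

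Let $\tup{t,X}$ be a state of $\T^*$, and let $a\in A_r$ be possible at $t$. By (S1), the pending state reached by $a$ is in $Z^*$. By (S2), it has a path inside $Z^*$ to an idle state. The first idle state on this path completes a round, which proves (R). Splitting into rounds a path given by (S2) from $\tup{t,X}$ proves (F).

If $(a,f)$ witnesses $\tup{t,X}\goto{a}\tup{t',Y}$, then $f(s)$ serves $a$ from $s$ into $Y$ for every $s\in X$. Thus $R(\tup{t,X})=X$ is an ND-simulation. By Lemma~\ref{lem:nd}(a), every controller that takes its answers from witnessing rounds is a composition. Given a covered history, use the covering rounds on its prefixes and the corresponding requests, and arbitrary witnessing rounds elsewhere. This composition induces the history.
\end{proof}

\begin{theorem}[Completeness]\label{th:complete}
If $\F$ is an admissible fragment, then $\G_{\Sys,\T}$ has a nonblocking supervisor and $\F\preceq\T^*$. Every history induced by a composition of $\F$ is covered.
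\end{theorem}

\begin{proof}
Let $W$ be the greatest ND-simulation of $\F$. Call $(q,t,X)$ \emph{consistent} if $X\subseteq W(q)$ is a belief and some trace of $\F$ ends in $q$ with a word that leads $\T$ to $t$. By Lemma~\ref{lem:nd}(b), $(q_0,t_0,\{s_0\})$ is consistent.

Take a consistent triple $(q,t,X)$ and a transition $\theta=(q,a,q')$. Since $\F\preceq\T$, there is a transition $t\goto{a}t'$. A round $(a,f)$ from $\tup{t,X}$ is \emph{$\theta$-safe} if $f(s)$ serves $a$ from $s$ into $W(q')$ for all $s\in X$. Such rounds exist because $X\subseteq\pre_a(W(q'))$, and their values $f(s)$ can be chosen independently. Each ends in a state $\tup{t',Y}$ with $(q',t',Y)$ consistent.

Let $Z$ contain the states $\tup{t,X}$ of all consistent triples, and all states on safe rounds from these triples. We claim that $Z$ is stable. Uncontrollable transitions start only at idle states, and each idle state of $Z$ comes from a consistent triple $(q,t,X)$. If $a\in A_r$ is possible at $t$, then (R) gives an $a$-transition $\theta$ from $q$. A $\theta$-safe round begins with $a$, so the $a$-successor of $\tup{t,X}$ is in $Z$. This is (S1). For (S2), a pending state of $Z$ first finishes its safe round. From a consistent triple, follow safe rounds along the extension provided by (F).

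Hence $g_0\in Z\subseteq Z^*$, and Lemma~\ref{lem:sct} gives the supervisor. Relate $q$ to a state $\tup{t,X}$ of $\T^*$ whenever $(q,t,X)$ is consistent. Safe rounds show that this is a simulation.

Finally, let $h=s_0\goto{a_1,j_1}\cdots\goto{a_\ell,j_\ell}s_\ell$ be induced by a composition and a trace $\theta_1\cdots\theta_\ell$. Suppose that the first $i-1$ rounds have been chosen and end in a belief containing $s_{i-1}$. By Lemma~\ref{lem:nd}(b), there is a $\theta_i$-safe round with $f_i(s_{i-1})=j_i$. Its final belief contains $s_i$. These rounds stay in $Z^*$, so $h$ is covered.
\end{proof}

Thus a supremal admissible fragment exists whenever any admissible fragment does, and $\T^*$ is one. The two settings of~\cite{FYS} are recovered as follows.

\begin{corollary}\label{cor:special}
\begin{enumerate}
\item[(a)] If $A_r=A$ and $T_f=T$, then a nonblocking supervisor exists iff $\T$ has a composition. The covered histories are then exactly those induced by compositions of $\T$.
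\item[(b)] If $\T$ is plain, then $\T^*$ is an SRTF of $\T$, whether or not $\Sys$ is deterministic.
\item[(c)] $\T^*$ and a composition of it are computable in time polynomial in the input size and $2^N$. If $\Sys$ is deterministic, then $\T^*$ has at most $|T|N$ states and the time is polynomial in the input size and $N$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) If $\T$ has a composition, it is admissible and Theorem~\ref{th:complete} applies. Conversely, let $R(t)$ be the union of the beliefs $X$ such that $\tup{t,X}$ is a state of $\T^*$. Since all actions are required, $R$ is an ND-simulation of $\T$, and every witnessing round supplies indexes as in Lemma~\ref{lem:nd}(a). Hence $\T$ has a composition, which can be chosen to induce any given covered history.

(b) The behavior without transitions is admissible, so both theorems apply.

(c) The plant has at most $|T|(|A|+1)4^N$ states. Witnessing rounds are found by graph search in $Z^*$. In a deterministic system all reachable beliefs are singletons, so the reachable plant has at most $|T|(|A|+1)N$ states.
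\end{proof}

\section{The Size of Supremal Fragments}\label{sec:size}

One might expect the lack of synchronization to make most beliefs unreachable or redundant. We now show that every one of them can be needed.

\begin{theorem}\label{th:size}
Let $n,k\geq1$ and $m_1,\dots,m_n\geq2$, and put $N=m_1\cdots m_n$. There are a system $\Sys$ with $|B_i|=m_i$ and a single nondeterministic choice, and a plain target $\T$ with $k$ states, over $3n+4$ actions, with the following property. Every nondeterministic finite automaton accepting $L_{\Sys,\T}$, with or without silent transitions, has at least $k(2^N-1)$ states. In particular, the smallest SRTF has exactly $k(2^N-1)$ states.
\end{theorem}

\subsection{The Instance}

Order the behaviors so that $m_1$ is largest. Let $B_i=\{0,\dots,m_i-1\}$, with initial state $0$. The transitions are these.
\begin{itemize}
\item Only $\B_i$ performs $\act{rot}_i$ and $\act{swap}_i$. The first maps $b$ to $b+1\bmod m_i$. The second exchanges $0$ and $1$ and fixes all other states.
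\item Every behavior, in every nonzero state, has a self-loop on each of the actions $\act{test}$, $\act{add}$, and $\act{move}_1,\dots,\act{move}_n$.
\item $\B_i$ has the transition $0\goto{\act{move}_i}1$.
\item $\B_1$ has $0\goto{\act{add}}0$ and $0\goto{\act{add}}1$. This is the nondeterministic choice.
\item $\B_1$ has self-loops on $\act{tick}$ and $\act{zero}$ in every state.
\end{itemize}
The target has states $0,\dots,k-1$ and starts in $0$. Action $\act{tick}$ adds one modulo $k$, action $\act{zero}$ loops at state $0$ only, and every other action loops everywhere.

The self-loops in the second item let the controller serve these requests without moving, unless the system is in $s_0=(0,\dots,0)$. Permutations transfer this exceptional role to any other state. A cycle and an adjacent transposition generate the symmetric group. So for each tuple $\pi$ of permutations of $B_1,\dots,B_n$, some word $p_\pi$ over the actions $\act{rot}_i,\act{swap}_i$ satisfies $\pre_{p_\pi}(X)=\pi^{-1}(X)$. The word $p_\pi\,a\,p_{\pi^{-1}}$ then has the operator $X\mapsto\pi^{-1}(\pre_a(\pi(X)))$.

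Call $y,z\in\BS$ \emph{$i$-neighbors} if they differ in coordinate $i$ and nowhere else. Conjugating $\act{test}$ by a $\pi$ with $\pi(y)=s_0$ gives a word $\act{test}[y]$. For $i$-neighbors $y,z$, choose $\pi$ with $\pi(y)=s_0$ and $\pi(z)=s_0[i\gets1]$. Conjugating $\act{move}_i$ gives a word $\act{move}[y,z]$ and, if $i=1$, conjugating $\act{add}$ gives a word $\act{add}[y,z]$. From the transitions we read off
\begin{align}
\pre_{\act{test}[y]}(X)&=X\setminus\{y\},\label{eq:test}\\
\pre_{\act{move}[y,z]}(X)&=(X\setminus\{y\})\cup\{s\mid s(i)=y(i),\ s[i\gets z(i)]\in X\},\label{eq:move}\\
\pre_{\act{add}[y,z]}(X)&=\begin{cases}X&\text{if }z\in X,\\ X\setminus\{y\}&\text{otherwise.}\end{cases}\label{eq:add}
\end{align}
To see \eqref{eq:add}, note that a state $s\neq y$ may stay put, and that its branching option, if it has one, also has $s$ among its outcomes. The state $y$ has only the branching option, with outcomes $y$ and $z$.

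For $C\subseteq\BS$, let $v_C$ be the concatenation of the words $\act{test}[y]$ for $y\notin C$. By \eqref{eq:test},
\begin{equation}\label{eq:filter}
\pre_{v_C}(X)=X\cap C .
\end{equation}

\subsection{Defining All Beliefs}

A belief $C$ is \emph{definable} if there is a word $u_C$, without $\act{tick}$ and $\act{zero}$, such that
\[
s_0\in\pre_{u_C}(X)\iff C\subseteq X\qquad\text{for all }X\subseteq\BS .
\]
The empty word defines $\{s_0\}$. Two rules produce further definable beliefs.

\begin{lemma}\label{lem:rules}
\begin{enumerate}
\item[(A)] If $C$ is definable, $y\in C$, and $z$ is a $1$-neighbor of $y$, then $C\cup\{z\}$ is definable.
\item[(M)] Let $C$ be a possibly empty set that contains no pair of $i$-neighbors. Let $y\notin C$, and let $z$ be an $i$-neighbor of $y$. If $C\cup\{y\}$ is definable, then so is $C\cup\{z\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(A) By \eqref{eq:add}, $C\subseteq\pre_{\act{add}[y,z]}(X)$ iff $C\cup\{z\}\subseteq X$. So the word $u_C\,\act{add}[y,z]$ defines $C\cup\{z\}$.

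(M) We use the word $u_{C\cup\{y\}}\,\act{move}[y,z]\,v_{C\cup\{z\}}$. Put $X'=X\cap(C\cup\{z\})$. By \eqref{eq:filter}, we must show that $C\cup\{y\}\subseteq\pre_{\act{move}[y,z]}(X')$ iff $C\cup\{z\}\subseteq X$. By \eqref{eq:move}, $y$ lies in this predecessor set iff $z\in X$. Now let $s\in C$. If $s(i)=y(i)$, then $s[i\gets z(i)]$ is not in $C$, being an $i$-neighbor of $s$, and it is not $z$, because $s\neq y$. So it is not in $X'$. Hence $s$ lies in the predecessor set iff $s\in X$.
\end{proof}

Rule (A) works along the first coordinate only, and rule (M) needs a sparse set. To meet both restrictions we first build subsets of a checksum code.

\begin{lemma}\label{lem:all}
Every belief is definable.
\end{lemma}

\begin{proof}
A \emph{line} is the set of system states with given coordinates $2,\dots,n$. Let
\[
E=\{s\in\BS\mid s(1)\equiv s(2)+\dots+s(n)\pmod{m_1}\}.
\]
This set contains $s_0$ and has exactly one state on each line. Since $m_i\leq m_1$, it contains no pair of $i$-neighbors, for any $i$.

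We claim that if $C\subseteq E$, $y,z\in E$, and $C\cup\{y\}$ is definable, then $C\cup\{z\}$ is definable. By changing coordinates $2,\dots,n$ one at a time, we may assume that $y$ and $z$ differ in exactly one of them, say $i$. Then $y(1)\neq z(1)$. The state $x=y[1\gets z(1)]$ lies outside $E$, is a $1$-neighbor of $y$, and is an $i$-neighbor of $z$. The set $C\cup\{x\}$ is definable, by (A) if $y\in C$ and by (M) otherwise. One more use of (M) gives $C\cup\{z\}$, proving the claim.

Taking $C=\emptyset$ and $y=s_0$, the claim yields all singletons in $E$. Taking $y\in C$, it adds any element of $E$ to a definable subset of $E$. So all nonempty subsets of $E$ are definable.

Let $D$ be any belief. Start from the states of $E$ on the lines that meet $D$. On each such line in turn, if the current state is not in $D$, replace it by a state of $D$ on that line. Rule (M) applies with $i=1$, since there is never more than one state per line. Then add the remaining states of $D$ by (A).
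\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:size}]
We use the fooling set method~\cite{Birget}. For a belief $C$ and $0\leq t<k$, put
\[
\alpha_{C,t}=u_C\,\act{tick}^t,\qquad \beta_{C,t}=v_C\,\act{tick}^{k-t}\,\act{zero}.
\]
The word $\alpha_{C,t}\beta_{D,t'}$ is in $L(\T)$ iff $t=t'$. Both $\pre_{\act{tick}}$ and $\pre_{\act{zero}}$ are the identity. So \eqref{eq:lang}, \eqref{eq:filter} and Lemma~\ref{lem:all} give
\[
\alpha_{C,t}\,\beta_{D,t'}\in L_{\Sys,\T}\iff t=t'\text{ and }C\subseteq D .
\]
In an automaton for $L_{\Sys,\T}$, fix an accepting run on each word $\alpha_{C,t}\beta_{C,t}$, and a state that this run occupies between the two factors. Suppose that $(C,t)$ and $(D,t')$ receive the same state. Exchanging the second halves of their runs shows $t=t'$, $C\subseteq D$ and $D\subseteq C$. Hence there are at least $k(2^N-1)$ states.

An SRTF is such an automaton, with all states accepting. Theorem~\ref{th:sound} and Corollary~\ref{cor:special}(b) give an SRTF with no more states than this.
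\end{proof}

\begin{example}
For eight two-state behaviors and a one-state target, the instance has $28$ actions, and its smallest SRTF has $2^{256}-1$ states. After deleting the transition $0\goto{\act{add}}1$, Corollary~\ref{cor:special}(c) gives an SRTF with at most $256$ states.
\end{example}

The theorem applies to other DES encodings as well. Suppose that the language of some generator becomes $L_{\Sys,\T}$ when each event is renamed to an action or erased. After relabeling, this generator is an automaton with silent transitions, so it has at least $k(2^N-1)$ states. In particular, no singly exponential plant and specification generator can have a supremal closed loop that offers the requests of the SRTF, since that closed loop is a subautomaton of their product.

A fixed alphabet does not remove the second exponential. We use an action coding similar to that of Muscholl and Walukiewicz~\cite{MW}.

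\begin{corollary}\label{cor:three}
For every $n$ there is a system over three actions, with $n$ behaviors of $O(n)$ states each and a single nondeterministic choice, in which every SRTF of a one-state target has at least $2^{2^n}-1$ states.
\end{corollary}

\begin{proof}
Take the system above with all $m_i=2$, and number its actions $a_1,\dots,a_r$. In each behavior, add states $(b,0),\dots,(b,r)$ for every state $b$. Replace the transitions by $b\goto{\act{open}}(b,0)$, by $(b,i-1)\goto{\act{next}}(b,i)$, and by $(b,i)\goto{\act{close}}b'$, for $1\leq i\leq r$ and each former transition $b\goto{a_i}b'$. Encode $a_i$ as $c(a_i)=\act{open}\,\act{next}^i\,\act{close}$.

From an old system state, the behavior that serves $\act{open}$ must serve the rest of the code word. Writing $\pre'$ for the new operator, we get $\pre'_{c(w)}(X)\cap\BS=\pre_w(X\cap\BS)$ by induction on $|w|$. For the one-state target that allows all three actions, $c(u_C)c(v_D)$ is therefore a word of the SRTF iff $C\subseteq D$. The fooling set argument applies as before.
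\end{proof}

\section{Computational Complexity}\label{sec:complexity}

Large fragments might still have compact descriptions that are easy to reason about. The next theorem limits this possibility, since it concerns questions with a one-bit answer. The input lists the target and each available behavior explicitly.

\begin{theorem}\label{th:complexity}
\begin{enumerate}
\item[(a)] Deciding whether an admissible fragment exists is 2EXPTIME-complete. For targets without required actions it is EXPSPACE-complete.
\item[(b)] Deciding whether a given behavior $\F$ is an SRTF of a plain target is 2EXPTIME-complete. It remains hard when $\F$ is promised to be an RTF.
\end{enumerate}
All hardness results hold for systems with a single nondeterministic choice. For deterministic systems these problems are in EXPTIME.
\end{theorem}

The upper bounds follow from Section~\ref{sec:plant}. Existence amounts to $g_0\in Z^*$. By Lemma~\ref{lem:nd}(c), $\F$ is an SRTF iff it is simulation equivalent to $\T^*$, and simulation can be tested in polynomial time. Corollary~\ref{cor:special}(c) thus gives the 2EXPTIME and EXPTIME bounds. If $A_r=\emptyset$, all events are controllable, and existence amounts to reaching a marked state. Plant states have descriptions of exponential length, so this problem is in $\mathrm{NEXPSPACE}=\mathrm{EXPSPACE}$.

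For hardness, we store an exponentially long tape in a belief, with one system state per cell. Similar representations are used in planning under incomplete information~\cite{HJ,Rintanen}. Here they must be implemented by unsynchronized behaviors, under a controller that is free to delegate as it likes.

\subsection{Encoding Exponential Space}

A \emph{program} $M$ consists of a number $\kappa$, written in unary, and a finite graph with an initial node. It works on a circular tape $\omega:\mathbb Z_{2^\kappa}\to\{0,1\}$, initially the zero tape $\omega_0$. The head stays at position $0$. The operations are: check that the scanned bit equals $b$ (applicable only if it does), write $b$, shift the tape by one in either direction, and do nothing. There are three kinds of nodes.
\begin{itemize}
\item The \emph{accept node} has no outgoing edges.
\item An \emph{existential} node has any number of outgoing edges, each labeled by an operation.
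\item A \emph{universal} node has two outgoing edges, $\act l$ and $\act r$, which leave the tape unchanged.
\end{itemize}
A configuration, consisting of a node and a tape, is \emph{accepting} if it is at the accept node, is existential with an accepting successor, or is universal with two accepting successors. Otherwise it is \emph{rejecting}. We use only programs all of whose computations are finite. The \emph{height} of a reachable configuration is the length of a longest computation from it.

Alternating exponential space equals 2EXPTIME~\cite{CKS}. Hence acceptance of such programs is 2EXPTIME-hard, and it is EXPSPACE-hard without universal nodes. To see this, clock a machine so that it always halts, encode its tape in binary, let the graph begin by writing the input, and take $2^\kappa$ larger than twice the space used.

Let $\Gamma=\mathbb Z_{2^\kappa}\times\{0,1\}$, and represent a tape by $[\omega]=\{(p,\omega(p))\mid p\in\mathbb Z_{2^\kappa}\}\subseteq\Gamma$. Each operation $o$ corresponds to a partial function $\varphi_o$ on $\Gamma$. Checking $b$ is the identity, except that it is undefined at $(0,1-b)$. Writing $b$ sends $(0,\sigma)$ to $(0,b)$ and fixes all other pairs. Shifting sends $(p,\sigma)$ to $(p\pm1,\sigma)$, and doing nothing is the identity. Thus $o$ is applicable to $\omega$ iff $\varphi_o$ is defined on all of $[\omega]$, and then $\varphi_o([\omega])=[o(\omega)]$. We also need the maps $\psi_1,\dots,\psi_\kappa$, where $\psi_i$ exchanges $\sigma$ with the $i$-th bit of $p$.

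Each of these functions $\varphi$ has a circuit of size polynomial in $\kappa$. Introducing a variable for each gate gives a CNF formula $\Phi_\varphi(\vec x,\vec y,\vec z)$ such that $\exists\vec z\,\Phi_\varphi$ holds iff $\varphi(\vec x)$ is defined and equals $\vec y$. Here $\vec x$ and $\vec y$ have $\kappa+1$ bits each, and all formulas use the same variables. Let $\Phi_=$ be a CNF formula for $\vec x=\vec y$.

The system $\Sys_M$ has a behavior with states $0,1$ for each variable, initially in $0$, and a one-state behavior $\mathcal I$. Its actions are as follows.
\begin{itemize}
\item For each variable $v$, action $\act{flip}_v$ toggles the behavior of $v$. It is also a self-loop of $\mathcal I$.
\item Each clause of the formulas is an action. The behavior of $v$ loops on it in state $b$ iff $v=b$ makes a literal of the clause true.
\item On action $\act{toss}$, the behavior of the $\sigma$-bit of $\vec x$ moves from $0$ to either $0$ or $1$. This is the only nondeterministic choice.
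\item Each edge $e$ leaving an existential node is an action, on which $\mathcal I$ loops.
\end{itemize}
The operator $\pre_{\act{flip}_v}$ quantifies $v$ existentially, and the operator of a clause intersects a set with the models of that clause. Define $w_\varphi$ to be the word that lists, in this order, the flips of $\vec y$ and $\vec z$, the clauses of $\Phi_\varphi$, the flips of $\vec x$, and the clauses of $\Phi_=$.

For $Y\subseteq\Gamma$, let $\widehat Y$ be the set of system states with $\vec x\in Y$. Working backwards through the four blocks of $w_\varphi$, the condition $\vec x\in Y$ becomes, successively,
\[
\vec x\in Y\wedge\vec x=\vec y,\qquad \vec y\in Y,\qquad \Phi_\varphi\wedge\vec y\in Y,\qquad \vec x\in\varphi^{-1}(Y).
\]
Therefore
\begin{equation}\label{eq:macro}
\pre_{w_\varphi}(\widehat Y)=\widehat{\varphi^{-1}(Y)} .
\end{equation}
Put $w_0=\act{toss}\,w_{\psi_1}\cdots\act{toss}\,w_{\psi_\kappa}$. For an edge $e$ with operation $o$, put $w_e=e\,w_{\varphi_o}$.

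The target $\T_M$ is obtained from the graph of $M$. An initial path labeled $w_0$ leads to the initial node, and each existential edge $e$ becomes a path labeled $w_e$. A universal node has an $\act{ask}$-transition to a new state, from which $\act l$ and $\act r$ lead to its two successors. This target is deterministic and has polynomial size. The same replacements, applied to the graph of reachable configurations, give a deterministic behavior $\Hon_M\preceq\T_M$. We call $\act{ask},\act l,\act r$ \emph{signals}. Let $\Sys_M^+$ be $\Sys_M$ with self-loops of $\mathcal I$ on the signals.

\begin{lemma}\label{lem:program}
In $\Sys_M^+$ the following hold.
\begin{enumerate}
\item[(a)] $\Hon_M$ has a composition.
\item[(b)] If $w$ leads $\T_M$ to a node of $M$ and $s_0\in\pre_w(\BS)$, then the edges listed by $w$ form a computation of $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:macro}, $\pre_{\act{toss}\,w_{\psi_i}}(\widehat Y)=\widehat{Y'}$, where
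\[
Y'=\{(p,0)\mid\psi_i(p,0)\in Y\text{ and }\psi_i(p,1)\in Y\}.
\]
Let $Y_i$ be the set of pairs $(p,0)$ in which bits $i+1,\dots,\kappa$ of $p$ are zero. Then $Y_{i-1}\subseteq Y'$ iff $Y_i\subseteq Y$. Since $Y_0=\{(0,0)\}$ and $Y_\kappa=[\omega_0]$, it follows that $s_0\in\pre_{w_0}(\widehat Y)$ iff $[\omega_0]\subseteq Y$.

Edge names and signals have the identity as their operator. By \eqref{eq:macro} and induction on the number of edges, we get the following for every word $w$ leading $\T_M$ to a node. We have $s_0\in\pre_w(\widehat Y)$ iff the operations listed by $w$ are successively applicable from $\omega_0$ and the resulting tape $\omega$ satisfies $[\omega]\subseteq Y$. Taking $Y=\Gamma$ proves (b).

For (a), assign $\widehat{[\omega]}$ to each configuration with tape $\omega$, and to its $\act{ask}$-successor if it has one. To any other state, from which the rest $v$ of a path leads to a configuration with tape $\omega'$, assign $\pre_v(\widehat{[\omega']})$. By \eqref{eq:macro} this is an ND-simulation, and the set assigned to the initial state contains $s_0$.
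\end{proof}

\subsection{Existence of Admissible Fragments}

\begin{proof}[Proof of hardness in Theorem~\ref{th:complexity}(a)]
Take $\Sys_M^+$ and $\T_M$. Let $A_r=\{\act l,\act r\}$, and let the accept node be the only final state.

Suppose that $M$ accepts. Keep in $\Hon_M$ the initial path, the accepting configurations, and the paths representing edges between them. The result has a composition by Lemmas~\ref{lem:program}(a) and~\ref{lem:nd}(c). It satisfies (R) because accepting universal configurations keep both successors. It satisfies (F) because computations are finite.

Conversely, let $\F$ be admissible. By Lemmas~\ref{lem:nd} and~\ref{lem:program}(b), each trace of $\F$ whose word ends at a node describes a computation. We show by induction on height that its last configuration is accepting. This is clear at the accept node. At an existential node, (F) extends the trace through a complete word $w_e$, and so to a successor of smaller height. At a universal node, (F) extends the trace by $\act{ask}$, and (R) then extends it by both $\act l$ and $\act r$. In each case the induction hypothesis applies. By (F), some trace completes $w_0$, so $M$ accepts.

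If $M$ has no universal nodes, signals do not occur in $\T_M$ and we may take $A_r=\emptyset$.
\end{proof}

\subsection{Checking Supremality}

Part (b) has no required actions with which to express universal branching. We obtain it from the choices that a nondeterministic fragment makes while simulating another fragment.

\begin{proof}[Proof of hardness in Theorem~\ref{th:complexity}(b)]
Let the plain target $\T'$ be $\T_M$, preceded by a new action $\act{start}$ and with a self-loop on a new action $\act{win}$ at the accept node. Let $\Sys'$ be $\Sys_M$ together with four deterministic behaviors.
\begin{itemize}
\item $\mathcal J$ becomes active on $\act{start}$, and then loops on all actions of $\Sys_M$. These do not include the signals.
\item $\mathcal N$ becomes active on $\act{start}$, and then loops on $\act{win}$.
\item For $d\in\{\act l,\act r\}$, the behavior $\D_d$ starts in state \emph{idle} and moves to \emph{wait} on $\act{ask}$. From there, $d$ leads to \emph{idle} and the other answer leads to \emph{free}. In \emph{free} it loops on all signals and on $\act{win}$.
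\end{itemize}
The \emph{referee} is a behavior with states $\mathit{level}$ (initial), $\mathit{wait}_{\act l}$, $\mathit{wait}_{\act r}$ and $\mathit{free}$. In $\mathit{level}$ it loops on all actions except the signals and $\act{win}$, and on $\act{ask}$ it may move to either $\mathit{wait}_d$. From $\mathit{wait}_d$, answer $d$ leads to $\mathit{level}$ and the other answer leads to $\mathit{free}$. In $\mathit{free}$ it loops on every action. Let $\F$ be the synchronous product of $\T'$ and the referee. All these objects are constructed in polynomial time.

\emph{$\F$ is an RTF.} Clearly $\F\preceq\T'$. Delegate $\act{start}$ and all actions of $\Sys_M$ to $\mathcal J$. When the requested transition moves the referee to $\mathit{wait}_d$, delegate that $\act{ask}$ and the following answer to $\D_d$. Once the referee is free, some $\D_d$ is free and serves all signals and $\act{win}$.

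\emph{If $M$ accepts, $\F$ is not supremal.} Let $\Hon'$ be $\Hon_M$, preceded by $\act{start}$ and with a $\act{win}$-loop at each configuration at the accept node. This is an RTF. Indeed, delegate $\act{start}$ and $\act{win}$ to $\mathcal N$, all signals to $\D_{\act l}$, and the remaining actions as in Lemma~\ref{lem:program}(a).

We show by induction on height that no accepting configuration of $\Hon'$ is simulated by a state of $\F$ with the referee in $\mathit{level}$. At the accept node, $\act{win}$ cannot be matched. At an existential node, follow the path to an accepting successor; the referee stays in $\mathit{level}$. At a universal node, play $\act{ask}$. The referee moves to some $\mathit{wait}_d$, and playing $d$ returns it to $\mathit{level}$ at an accepting successor. This completes the induction. The word $\act{start}\,w_0$ leaves the referee in $\mathit{level}$, so $\Hon'\not\preceq\F$.

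\emph{If $M$ rejects, $\F$ is supremal.} Let $\mathcal E$ be any RTF, with greatest ND-simulation $W$. Since $\T'$ is deterministic and $\mathcal E\preceq\T'$, it suffices to show that the referee simulates $\mathcal E$. In $\T'$, answers occur exactly after $\act{ask}$. The referee can therefore fail only if $\act{win}$ is requested while it is in $\mathit{level}$. We give a strategy for its choices on $\act{ask}$ that prevents this. The pairs of states occurring in plays of the strategy then form a simulation.

Consider a first transition $q_0\goto{\act{start}}q$ of $\mathcal E$. As $s_0\in W(q_0)$, the set $W(q)$ contains a state $s$ obtained from $s_0$ by activating either $\mathcal J$ or $\mathcal N$. The other of these two behaviors stays inactive, because $\act{start}$ is never requested again.

Suppose that $\mathcal J$ is active in $s$. Maintain a system state in the set that $W$ assigns to the current state of $\mathcal E$. For each transition into a state $q'$, choose an index serving its action into $W(q')$, and choose any outcome. If $\act{ask}$ is served by $\D_d$, move the referee to $\mathit{wait}_d$. Until the referee is free, both $\D_{\act l}$ and $\D_{\act r}$ are idle whenever it is in $\mathit{level}$. This holds because an answer must be served by the one waiting behavior, which returns to idle exactly when the referee returns to $\mathit{level}$. With $\mathcal N$ inactive and both of them idle, no behavior can serve $\act{win}$. So $\mathcal E$ does not request it.

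Suppose instead that $\mathcal N$ is active in $s$. Then actions of $\Sys_M$ can be served only by behaviors of $\Sys_M$, and serving a signal changes none of these behaviors. Let $w$ label a path from $q$ and not contain $\act{win}$. By Lemma~\ref{lem:nd}(d), $s\in\pre_w(B_{\Sys'})$. Projecting onto the behaviors of $\Sys_M$, induction on $|w|$ gives $s_0\in\pre_w(B_{\Sys_M^+})$ in $\Sys_M^+$. By Lemma~\ref{lem:program}(b), $w$ describes a computation whenever it ends at a node.

The initial configuration is rejecting, and so is every successor of a rejecting existential configuration. At a rejecting universal configuration, let the referee choose $\mathit{wait}_d$ for a rejecting $d$-successor. Until the referee becomes free, the computation thus stays in rejecting configurations. It does not reach the accept node, and $\act{win}$ is not requested.

Hence $\F$ is an SRTF iff $M$ rejects. Since 2EXPTIME is closed under complement, the proof is complete.
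\end{proof}

\section{Conclusions}

Supervisory control yields supremal target fragments for nondeterministic systems, and the fragment extracted from the belief plant has the least possible number of states in the worst case. One nondeterministic choice already raises the worst-case bound from at most $kN$ states to $k(2^N-1)$. The second exponential in the belief construction of~\cite{YFDS} is therefore unavoidable. For exact composition alone, the singly exponential plant of~\cite{FYS} remains the better encoding.

Earlier lower bounds for this model concern exact composition. That problem is EXPTIME-complete~\cite{DS,DPS}, and Muscholl and Walukiewicz~\cite{MW} showed that it remains so for deterministic behaviors. Theorem~\ref{th:complexity} shows that recognizing the best fragment is strictly harder. Our operator $\pre$ also presents the system as an alternating automaton with $N$ states. In this view, Theorem~\ref{th:size} is related to the exponential cost of converting alternating automata into nondeterministic ones~\cite{FJY}. What it adds is that every nonempty subset is needed even for asynchronous products, whose descriptions can be exponentially smaller than $N$.

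Required events have been studied in similarity control of an explicitly given nondeterministic plant by Wang et al.~\cite{Wang}, also by means of a subset construction. Their problem involves no delegation among components. De Giacomo, Favorito and Silo~\cite{DFS} compose nondeterministic services for finite-trace tasks. There the orchestrator chooses the actions after observing outcomes, whereas a fragment must offer its actions independently of them. Our final states follow the suggestion in~\cite{FYS} of using marking to keep tasks from being started when they cannot be finished.

Some questions remain. The exact bound uses an alphabet that grows linearly with $n$, and for a fixed alphabet we have shown only doubly exponential growth. We have also left out partial observation by the controller, shared environments, and the exogenous events of~\cite{YFDS}. Finally, it would be useful to find restrictions on how behaviors share actions under which supremal fragments stay singly exponential.

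\end{document}
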